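# Hidden Markov Nonlinear ICA with Too Many States: A Sharp Threshold for Source Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov nonlinear ICA recovers independent components from a time series without labels, under the assumption that the number $C$ of latent states is known. We determine how far this assumption can be relaxed for Gaussian components. Suppose the model is fitted with $K$ states and an arbitrary bijective demixing function. An exact fit recovers the components for every $K$, but nearly optimal fits need not. With $K=2C$ we construct smooth models whose expected log-likelihood tends to the maximum while every correlation between an estimated and a true component tends to zero. We prove that with $K<2C$ all nearly optimal fits recover the components. For generic variances we also find the worst-case error at a log-likelihood gap of $\varepsilon^2$ per observation. It has order $\varepsilon$ for $C\le K\le 2C-2$, order $\sqrt\varepsilon$ for $K=2C-1$, and order one from $K=2C$ on.

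## 1 INTRODUCTION

Nonlinear Independent Component Analysis (ICA) seeks the latent components that generated the data through an unknown invertible map. This is impossible for i.i.d. data (Hyvärinen and Pajunen, 1999). It becomes possible when an observed variable modulates the distributions of the components (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Hälvä and Hyvärinen (2020) showed that this variable can be the unobserved state of a Hidden Markov Model (HMM). In the Gaussian case they identify the components up to order, scale and shift.

Their theorem takes the number $C$ of states as given. When it is unknown, they suggest adding states until the likelihood levels off. One would therefore like to know how many surplus states are harmless. This question does not arise when the state is observed.

Identifiability does not settle it. An estimator only comes close to the maximum of the expected log-likelihood. To deduce consistency, one needs every nearly optimal model to nearly recover the components. We call this property *stability*.

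We show that a model with $K\ge C$ states is stable if and only if $K<2C$. For generic variances, the largest error among models within $\varepsilon^2$ of the optimal log-likelihood per observation is as follows.

| Fitted states | Order of the worst-case error |
|---|---|
| $C\le K\le 2C-2$ | $\varepsilon$ |
| $K=2C-1$ | $\sqrt\varepsilon$ |
| $K\ge 2C$ | $1$ |

The failure has a simple cause. With $2C$ states there is room for two distant copies of the true model, and the copies may order the components differently. A smooth demixing function can cut the data space into thin slices and send alternate slices to the two copies, at almost no cost in likelihood. Most of the paper proves the converse, that copying is the only way for stability to fail, and derives the rates. The converse needs no smoothness of the demixing function, no bounds on the fitted parameters and no condition on the fitted transition matrix.

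## 2 BACKGROUND

### 2.1 NONLINEAR ICA AND STABILITY

Hälvä and Hyvärinen (2020) recover the emission distributions using the theorem of Gassiat et al. (2016), and then solve a linear system for the sufficient statistics. Later work weakens their assumptions in several ways. Hälvä et al. (2021) allow unknown noise when the components are unconditionally independent. Kivva et al. (2022) allow an unknown number of mixture components when the mixing is piecewise affine. Balsells-Rodas et al. (2026) allow an unknown number of regimes and any diffeomorphic mixing, under persistence and separation conditions. All these theorems compare models with exactly equal distributions.

Buchholz and Schölkopf (2024) prove approximate recovery for nearly isometric mixing. The negative result closest to ours is by Nielsen et al. (2025), who construct softmax models that are close in Kullback–Leibler (KL) divergence but have dissimilar representations. There both models vary, and both become deterministic classifiers in the limit. Here the true model is fixed and arbitrary, and the number of fitted states alone decides stability.

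### 2.2 HIDDEN MARKOV MODELS WITH SURPLUS STATES

In finite mixtures, parameter estimation slows down with the first surplus component (Chen, 1995; Ho and Nguyen, 2016). Gassiat and Rousseau (2014) and Pham et al. (2026) study overfitted HMMs. These models have no unknown mixing function. For ICA the picture turns out to be different: the first $C-2$ surplus states do not affect the rate for the components, and two more destroy stability.

## 3 NONLINEAR ICA WITH AN OVERESTIMATED NUMBER OF STATES

### 3.1 MODEL DEFINITION

Let $N\ge2$ and $\mathbf T(s)=(s_1,s_1^2,\dots,s_N,s_N^2)$. A *diagonal Gaussian* is a density on $\mathbb R^N$ proportional to $\exp\langle\theta,\mathbf T(s)\rangle$.

The states $c^{(t)}\in\{1,\dots,C\}$ form a stationary Markov chain with transition matrix $A$ and distribution $\pi$. Given the states, the vectors $s^{(t)}$ are independent. In state $c$ their density is a diagonal Gaussian $p_c$ with natural parameter $\lambda_c$, means $\mu_{ci}$ and precisions $\tau_{ci}$. We observe $x^{(t)}=f(s^{(t)})$. Throughout, we keep the following hypotheses of Hälvä and Hyvärinen (2020):

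- **(i)** $A$ is irreducible and has full rank.
- **(ii)** The $\lambda_c$ are distinct and their differences span $\mathbb R^{2N}$. Thus $C\ge 2N+1$.
- **(iii)** $f$ is a Borel bijection of $\mathbb R^N$.

A *$K$-state fit* consists of any Markov chain on at most $K$ states, diagonal Gaussians $q_k$, and a Borel bijection $\hat g$ as the demixing function. Its estimated components are $y=h(s)$, where $h=\hat g\circ f$. Let $P_T$ and $\hat P_T$ be the true and fitted laws of $T\ge2$ consecutive observations. The loss in expected log-likelihood per observation is
$$\Delta_T=\tfrac1T\,\mathrm{KL}(P_T\,\|\,\hat P_T).$$

Let $\mathcal G$ be the group of maps that permute, rescale and shift the coordinates. We measure recovery by
$$\operatorname{err}(h)=\inf_{\sigma\in\mathcal G}\int \min\{1,|\sigma(h(s))-s|\}\,\min_c p_c(s)\,ds. \tag{1}$$
Thus $\operatorname{err}\to0$ means convergence in probability up to $\mathcal G$. Let $\omega_K(\varepsilon)$ be the supremum of $\operatorname{err}(h)$ over all $K$-state fits with $\Delta_T\le\varepsilon^2$. The constants in our bounds depend on the true model and on $K$, but not on $T$.

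Our examples keep the true chain and replace each $p_c$ by a finite mixture $Q_c$ of diagonal Gaussians. This gives an HMM with one state per mixture term. Writing $h_\#$ for the push-forward, the data processing inequality gives
$$\Delta_T\le\sum_c\pi_c\,\mathrm{KL}(h_\#p_c\,\|\,Q_c). \tag{2}$$

### 3.2 A COUNTEREXAMPLE WITH TWICE THE NUMBER OF STATES

**Theorem 1.** *Let $m\ge2$. There are $mC$-state fits, indexed by $L\to\infty$, which themselves satisfy (i)–(iii), for which $h$ is a $C^\infty$ diffeomorphism, and such that:*

*(a) $\sup_T\Delta_T=O(1/L)$.*

*(b) $\operatorname{Corr}(y_i,s_k)\to0$ for all $i,k$.*

*(c) Given the state, no function of a single $y_i$ explains more than a fraction $\lceil m/N\rceil/m+o(1)$ of the variance of any $s_k$.*

*Moreover, $\inf_{\varepsilon>0}\omega_K(\varepsilon)>0$ for every $K\ge2C$.*

*Proof.* Let $e=(1,\dots,1)/\sqrt N$, let $e'$ be a unit vector orthogonal to $e$, and let $\delta=L^{-3}$. For $j=0,\dots,m-1$, let $R_j$ be the $j$th power of the cyclic permutation matrix, with one row negated if needed to make $\det R_j=1$. The law $q_{cj}$ of $jLe+R_js$ for $s\sim p_c$ is a diagonal Gaussian. Put $Q_c=\frac1m\sum_jq_{cj}$.

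Take closed intervals $I_j\subset(j/m,(j+1)/m)$ of length $(1-\delta)/m$, and the following smooth functions on $\mathbb R$:

- a 1-periodic function $\chi$ with values in $[0,m-1]$, equal to $j$ on $I_j$;
- functions $u_j$ with $u_j(0)=0$, $u_j(b+1)=u_j(b)+1$ and $u_j'\ge\delta$, such that $u_j'\ge m(1-\delta)$ on $I_j$;
- a partition of unity $\psi_0,\dots,\psi_{m-1}$ with $\psi_j=1$ on $[j-\frac13,j+\frac13]$.

Write $a,b$ for the coordinates along $e,e'$. Define two coupling layers (Dinh et al., 2015), each of which changes one coordinate:
$$h_1:\ a\mapsto a+L\chi(b/\delta),\qquad h_2:\ b\mapsto\delta\sum_j\psi_j(a/L)\,u_j(b/\delta).$$
Together they form a smoothed baker's map. The second layer moves points by at most $\delta$.

Let $h_3$ rotate each sphere of radius $r<L/2$ about $jLe$, by a rotation that depends smoothly on $r$. This rotation is $R_j$ for $r\le L/3$ and the identity for $r\ge 2L/5$. Elsewhere $h_3$ is the identity. Such maps preserve volume (Hyvärinen and Pajunen, 1999). Put $h=h_3\circ h_2\circ h_1$.

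Call $s$ *regular* if $|s|\le L/4$ and $\langle s,e'\rangle/\delta \bmod 1$ lies in some $I_j$. For such $s$,
$$h(s)=jLe+R_js'\ \text{ with }\ |s'-s|\le\delta,\qquad \det Dh(s)\ge m(1-\delta). \tag{3}$$
Also $Q_c(h(s))\ge p_c(s')/m$. Hence
$$\log p_c(s)-\log Q_c(h(s))-\log\det Dh(s)$$
is at most $O(\delta(1+|s|))$ at regular points. At all points it is at most $O(L^2+|s|^2)$, because $|h(s)-s|=O(L)$ and $\det Dh\ge\delta$. The gaps between the intervals have probability $O(\delta)$, and the contribution of $|s|>L/4$ is exponentially small. Taking expectations gives $\mathrm{KL}(h_\#p_c\|Q_c)=O(\delta L^2)$, so (2) gives (a).

To obtain full rank, use the transition matrix $A\otimes\big((1-\delta)\mathbf 1\mathbf 1^\top/m+\delta I\big)$. Each entry is at least $1-\delta$ times its former value, so $\Delta_T$ grows by at most $O(\delta)$. Hypotheses (i)–(iii) then hold for large $L$.

Let $J$ be the integer part of $m(\langle s,e'\rangle/\delta\bmod1)$. By the Riemann–Lebesgue lemma, $J$ is asymptotically uniform and independent of $s$. By (3), $y/L-Je\to0$ in mean square. Every coordinate of $e$ is nonzero, so (b) follows.

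For (c), condition on the state $c$. Let $y^*=J^*Le+R_{J^*}s^*$, with $J^*$ uniform and $s^*\sim p_c$ independent. By Pinsker's inequality there is a coupling with $P(y\ne y^*)\to0$. By (3), $s-s^*\to0$ in probability, and hence in mean square. Given $J^*$, the variables $y_i^*$ and $s_k^*$ are independent, except for at most $\lceil m/N\rceil$ values of $J^*$. So, uniformly over functions $\phi$ bounded by a fixed $M$,
$$E(s_k-\phi(y_i))^2\ge\big(1-\lceil m/N\rceil/m\big)\operatorname{Var}(s_k)-o(1). \tag{4}$$
Clipping an arbitrary $\phi$ to $[-M,M]$ increases its root mean square error by at most $\|(|s_k|-M)_+\|_2$. Letting $M\to\infty$ proves (c).

Finally, by (4) with $m=2$, no functions of $y_i$ converge to $s_k$ in probability along any subsequence. Hence $\operatorname{err}(h)$ stays away from zero. ∎

## 4 STABILITY THEORY

### 4.1 DEFINITIONS

Write $p=(p_1,\dots,p_C)$. On $\mathbb R^C$ we use the $\ell^1$ norm, and $\|\cdot\|$ is the corresponding $L^1$ or total variation norm. The *direction* of $z\ne0$ is $z/|z|$.

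An *exponential polynomial* is a finite sum $\sum_\theta P_\theta(y)e^{\langle\theta,\mathbf T(y)\rangle}$, with $\theta\in\mathbb R^{2N}$ and real polynomials $P_\theta$. Its *exponents* are the $\theta$ with $P_\theta\ne0$. We use the standard fact that the functions $e^U$, for polynomials $U$ that are distinct modulo constants, are linearly independent over the polynomials.

Consider the cone
$$\mathcal M=\{t\,p(s):t>0,\ s\in\mathbb R^N\}.$$
By (ii), there are functions $\ell,S_i,\tilde S_i$ on $(0,\infty)^C$, each affine in $\log z$, such that
$$\ell(tp(s))=\log t,\qquad S_i(tp(s))=s_i,\qquad \tilde S_i(tp(s))=s_i^2.$$
The functions $e^\ell$ and $S=(S_1,\dots,S_N)$ are homogeneous of degrees 1 and 0. The cone $\mathcal M=\{z:z=e^{\ell(z)}p(S(z))\}$ is a closed submanifold of the open orthant.

We eliminate $h$ with the functionals used to compare statistical experiments (Torgersen, 1991). Let $\varphi:\mathbb R^C\to\mathbb R$ be Lipschitz and positively homogeneous of degree 1. Put $I_\varphi(F)=\int\varphi(F(y))\,dy$. For a vector measure, use its density with respect to any dominating measure. Then $I_\varphi$ is invariant under Borel bijections, so
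$$|I_\varphi(F)-I_\varphi(p)|\le\operatorname{Lip}(\varphi)\,\|F-h_\#p\|. \tag{5}$$

We need two choices of $\varphi$. The first is $\varphi_0(z)=\operatorname{dist}(z,\mathcal M)$, for which $I_{\varphi_0}(p)=0$. The second, for $\psi\in C_c^\infty(\mathbb R^N)$, is
$$\varphi_\psi(z)=e^{\ell(z)}\psi(S(z))\,\chi(z/|z|).$$
Here $\chi$ is a smooth cutoff with compact support in the open orthant, equal to 1 near the directions of $p(\operatorname{supp}\psi)$. We extend $\varphi_\psi$ by zero. It satisfies $\varphi_\psi(tp(s))=t\psi(s)$.

Lastly, if $\alpha_n\in\mathcal G$ leave every compact set and $F,F'$ are integrable, then
$$\int\min\{|\alpha_{n\#}F|,|F'|\}\to0. \tag{6}$$
For standard Gaussians this follows by looking at one coordinate. The general case follows because, up to a small $L^1$ error, an integrable function is bounded by a multiple of a standard Gaussian. In particular, $\alpha_{n\#}F\to0$ locally in measure.

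### 4.2 GENERAL RESULT

The converse to Theorem 1 rests on three lemmas, proved in the Appendix.

**Lemma 1.** *For a fit with $\Delta_T\le\varepsilon^2$, there are probabilities $b_k$ and vectors $B_k\in\mathbb R^C$, with $\langle\pi,B_k\rangle=b_k$ and $|B_k|\lesssim b_k$, such that $Q=\sum_kB_kq_k$ satisfies $\|Q-h_\#p\|\lesssim\varepsilon$.*

**Lemma 2.** *Let $F=w\cdot p\circ\sigma$ be integrable, where $w\ge0$ and $\sigma$ are Borel. Then the integral in (1) for this $\sigma$ is $\lesssim\|F-h_\#p\|$.*

**Lemma 3.** *Let $R$ be a vector of exponential polynomials that maps some ball into $\mathcal M$. Then $R=w\cdot p\circ\sigma$ on $\mathbb R^N$, with $w$ scalar and $\sigma$ affine.*

*If $\sigma$ is invertible, then $\sigma\in\mathcal G$ and $w$ is an exponential polynomial. In that case $R$ has the $C$ distinct exponents $\theta+\theta_c$, where $\theta$ is any exponent of $w$ and $\theta_c$ is the exponent of $p_c\circ\sigma$.*

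**Theorem 2.** *Consider a sequence of $K$-state fits with $\Delta_T\to0$, where $T\ge2$ may vary. Along a subsequence, there are $m\le K/C$ and $\sigma_1^n,\dots,\sigma_m^n\in\mathcal G$ such that*
$$\min_{j\le m}|\sigma_j^n(h_n(s))-s|\to0\quad\text{in probability}.$$
*In particular, if $C\le K<2C$, then $\omega_K(\varepsilon)\to0$ as $\varepsilon\to0$.*

*For every $K$, one can take $m=1$ if the fitted means and log-variances are bounded. If $\Delta_T=0$, then $h$ equals an element of $\mathcal G$ almost everywhere.*

*Proof.* We split the states into clusters, as in concentration compactness (Lions, 1984). Let $\alpha_k^n$ be the coordinatewise increasing affine map that sends the standard Gaussian to $q_k^n$. Pass to a subsequence along which the $B_k^n$ of Lemma 1 converge, and each $(\alpha_k^n)^{-1}\alpha_l^n$ either converges in $\mathcal G$ or leaves every compact set. Convergence is an equivalence relation on the states, and we call its classes clusters.

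Choose a representative $j$ of each cluster. That cluster's part of $Q^n$ equals $\alpha^n_{j\#}R^j+o(1)$ in $L^1$. Here $R^j$ is a vector of exponential polynomials with at most one exponent per state of the cluster.

Partition $\mathbb R^N$ into sets $U_j^n$ according to which $|\alpha^n_{j\#}R^j|$ is largest. By (6), the $j$th term has mass $o(1)$ outside $U_j^n$. Thus
$$\Big\|h_{n\#}p-\sum_j1_{U_j^n}\,\alpha^n_{j\#}R^j\Big\|\to0, \tag{7}$$
and (5) gives
$$I_\varphi(p)=\sum_jI_\varphi(R^j). \tag{8}$$

Taking $\varphi=\varphi_0$ shows that every $R^j$ takes values in $\overline{\mathcal M}$, and so is nonnegative. Call a cluster *full* if $R^j$ takes some value in the open orthant. For a full cluster, Lemma 3 gives $R^j=w_j\cdot p\circ\sigma_j$ with $\sigma_j$ affine. Taking $\varphi=\varphi_\psi$ in (8) now shows that
$$\sum_{j\text{ full}}\sigma_{j\#}(w_j\,dy)=\text{Lebesgue measure}. \tag{9}$$
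The summands are nonzero positive measures, so every $\sigma_j$ is invertible. By Lemma 3, $\sigma_j\in\mathcal G$ and each full cluster has at least $C$ states. Hence there are $m\le K/C$ full clusters.

By (9), the full clusters have total mass $\sum_j\|R^j\|=C=\|p\|$. Equation (8) with $\varphi(z)=|z|$ then shows that all other $R^j$ vanish. Apply Lemma 2 to the sum in (7), using the map $\sigma_j^n=\sigma_j\circ(\alpha_j^n)^{-1}$ on $U_j^n$. This proves the main claim.

With bounded parameters there is only one cluster. The last statement follows by taking a constant sequence. ∎

#### 4.2.1 Comments on Theorem 2

Every nearly optimal fit thus has the form seen in Theorem 1: it consists of at most $\lfloor K/C\rfloor$ copies of the true components. The theorem also gives a remedy. Bounding the fitted means and log-variances restores stability for any number of states, with no restriction on the demixing function.

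### 4.3 RATES WITH GENERIC VARIANCES

The next hypothesis holds for almost every choice of variances.

- **(iv)** Every square submatrix of the $C\times(N+1)$ matrix with rows $(1,\tau_{c1},\dots,\tau_{cN})$ is nonsingular.

Nearby Gaussians can cancel to high order. The following lemma controls this. Its proof follows the Bautin ideal method (Françoise and Yomdin, 1997).

**Lemma 4.** *For each $m$ there is a degree $\bar d$ with the following property. Let $F_n(y)=\sum_{k=1}^ma_{nk}e^{\langle u_{nk},\mathbf T(y)\rangle}$, where $u_{nk}\to0$ and the real $a_{nk}$ are arbitrary. Let $P_n$ be its Taylor polynomial of degree $\bar d$ at 0, with coefficient norm $|P_n|$. Then for every $\beta>0$,*
$$\sup_{y\in\mathbb C^N}e^{-\beta|y|^2}|F_n(y)-P_n(y)|=o(|P_n|).$$

**Theorem 3.** *Assume (i)–(iv). As $\varepsilon\to0$,*
$$\omega_K(\varepsilon)\asymp\varepsilon\quad\text{for }C\le K\le2C-2,\qquad\qquad \omega_{2C-1}(\varepsilon)\asymp\sqrt\varepsilon.$$

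Both proofs are in the Appendix. The slow rate comes from a small rotation of two components. One state can be kept diagonal under this rotation. Each of the other $C-1$ states becomes slightly correlated, and one surplus state imitates that correlation up to a second-order error.

Some genericity is needed. If two states share the ratio $\tau_{c1}/\tau_{c2}$, both can be kept diagonal, and the linear rate already fails at $K=2C-2$.

## 5 CONCLUSION

In Gaussian hidden Markov nonlinear ICA, the number of states may be overestimated by any factor smaller than two. At a factor of two, a nearly maximal likelihood no longer implies that the components have been separated, although the model remains identifiable.

These are population results. They convert any bound on the likelihood gap of an estimator into a bound on its recovery error, with constants that are not explicit. They do not say how often a particular training algorithm reaches the fits of Theorem 1.

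## References

Balsells-Rodas, C., Xiang, Z., Sumba, X., and Li, Y. (2026). End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.

Buchholz, S. and Schölkopf, B. (2024). Robustness of nonlinear representation learning. *ICML*. arXiv:2503.15355.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23.

Dinh, L., Krueger, D., and Bengio, Y. (2015). NICE: Non-linear independent components estimation. *ICLR Workshop*.

Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, 146.

Gassiat, E., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26.

Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, 20.

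Hälvä, H. and Hyvärinen, A. (2020). Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. *UAI*. arXiv:2006.12107.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E., and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44.

Hsu, D., Kakade, S., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78.

Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

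Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.

Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. *Annales de l'IHP, Analyse non linéaire*, 1.

Nielsen, B., Marconato, E., Dittadi, A., and Gresele, L. (2025). When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*. arXiv:2506.03784.

Pham, T., Le, D., Rinaldo, A., and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

## Appendix: Proofs

### Proof for Lemma 1

As in spectral methods (Hsu et al., 2012), the previous observation serves as an instrument for the state. The posteriors $r_c=\pi_cp_c/\langle\pi,p\rangle$ are bounded and linearly independent. The matrix with entries $E[r_c(s^{(t-1)})1\{c^{(t)}=d\}]$ is their Gram matrix times $A$, so it is invertible. Hence there are unique functions $u_c$ in their span with
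$$E[u_c(s^{(t-1)})1\{c^{(t)}=d\}]=1\{c=d\}.$$
The span contains the constant 1, so uniqueness gives $\sum_c\pi_cu_c=1$.

Given the past, $y^{(t)}$ has law $\sum_da_d\,h_\#p_d$ under the true model and law $\sum_k\hat a_kq_k$ under the fit. Here $a$ and $\hat a$ are the predictive state probabilities. By the chain rule, for some $t\ge2$ the expected KL divergence between these laws is at most $2\varepsilon^2$. By Pinsker's inequality, the expected norm of their difference is at most $2\varepsilon$.

Multiply this difference by $u_c(s^{(t-1)})$, which is a function of the past, and take expectations. The claim follows with $B_{kc}=E[u_c\hat a_k]$ and $b_k=E\hat a_k$. ∎

### Proof for Lemma 2

Let $\mathbf n(s)=p(s)/|p(s)|$ and $\nu=h_\#p$. Then $\nu=(\mathbf n\circ h^{-1})|\nu|$ and $F=(\mathbf n\circ\sigma)|F|$. Therefore
$$\int|\mathbf n(s)-\mathbf n(\sigma(h(s)))|\,|p(s)|\,ds=\big\|\nu-(\mathbf n\circ\sigma)|\nu|\big\|\le2\|\nu-F\|.$$
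Since $s=S(\mathbf n(s))$ is affine in $\log\mathbf n(s)$, we also have
$$\min\{1,|s'-s|\}\lesssim\frac{|\mathbf n(s')-\mathbf n(s)|}{\min_c\mathbf n_c(s)}.$$
The two bounds together prove the lemma. ∎

### Proof for Lemma 3

Restrict $R$ to a real line through a point of the ball, with parameter $\zeta=0$ at that point. Each $R_c(\zeta)$ is entire, with $R_c(0)>0$ and $\log|R_c(\zeta)|\lesssim1+|\zeta|^2$. Near 0, let $g=S_i(R)$, so that $g^2=\tilde S_i(R)$. Both $g$ and $g^2$ are real affine functions of the $\log R_c$. Hence $g'$ and $(g^2)'$ extend meromorphically to $\mathbb C$, with at most simple poles.

If $g$ is not constant, then $g=(g^2)'/(2g')$ also extends meromorphically. A pole of $g$ would be a multiple pole of $g'$, so $g$ is entire.

By continuation, $\operatorname{Re}g^2$ is an affine function of the $\log|R_c|$ away from their zeros. By Jensen's formula, the mean of $\big|\log|R_c|\big|$ on the circle of radius $r$ is $O(r^2)$. For $j\ge1$, the $j$th Taylor coefficient of $g^2$ is at most $2r^{-j}$ times the mean of $|\operatorname{Re}g^2|$ on that circle. So $g^2$ has degree at most 2, and $g$ is affine.

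Thus $S\circ R$ agrees on the ball with an affine map $\sigma$. The identities $R_c=R_1\cdot(p_c/p_1)\circ\sigma$ extend to $\mathbb R^N$ by analyticity. This proves the first claim.

By linear independence of exponentials, the same identities show that $\langle\lambda_c-\lambda_1,\mathbf T(\sigma(y))\rangle$ has no cross terms $y_iy_j$. By (ii), neither has the square of any coordinate of $\sigma$. Each coordinate of $\sigma$ therefore depends on at most one variable. If $\sigma$ is invertible, it lies in $\mathcal G$. The other claims then follow from $w=R_1/(p_1\circ\sigma)$. ∎

### Proof for Lemma 4

Let $u=(u_1,\dots,u_m)$, and write
$$\big(e^{\langle u_k,\mathbf T(y)\rangle}\big)_{k\le m}=\sum_\nu H_\nu(u)\,y^\nu,\qquad H_\nu\in\mathbb R[u]^m.$$
Give degree 1 to the variables that multiply some $y_i$, and degree 2 to those that multiply some $y_i^2$. Then $H_\nu$ is homogeneous of degree $|\nu|$ and has nonnegative coefficients.

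The module generated by all $H_\nu$ has a finite homogeneous Gröbner basis $(G_j)$ for a lexicographic order. Let $\bar d$ bound its degrees. Each $G_j$ is a polynomial combination of the $H_\nu$ with $|\nu|\le\bar d$. Hence $|\langle a_n,G_j(u_n)\rangle|\lesssim|P_n|$.

Give each variable and each standard basis vector a positive weight, and extend the weights multiplicatively to monomials. Let $|\cdot|_*$ be the weighted $\ell^1$ norm of the coefficients. Choose the weights so far apart that the leading term of each $G_j$ has at least twice the norm of the rest of $G_j$. Each step of the division algorithm then lowers the norm of the dividend by at least half the norm of the cancelled term. It follows that
$$H_\nu=\sum_jg_{\nu j}G_j,\qquad\sum_j|g_{\nu j}|_*\lesssim|H_\nu|_*,$$
where $g_{\nu j}$ is homogeneous of degree at least $|\nu|-\bar d$.

Since $u_n\to0$, there are $\rho_n\to0$ such that $|g_{\nu j}(u_n)|\le\rho_n^{|\nu|-\bar d}|g_{\nu j}|_*$. For fixed $\rho>0$ and large $n$, we obtain
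$$|F_n(y)-P_n(y)|\lesssim|P_n|\,\rho_n\,\rho^{-\bar d-1}\sum_\nu|H_\nu|_*\,|(\rho y)^\nu|.$$
By nonnegativity of the coefficients, the last sum is $\lesssim\exp O(\rho|y|+\rho^2|y|^2)$. Taking $\rho$ small proves the lemma. ∎

### Proof for Theorem 3

**Lower bounds.** Let $\Sigma_1$ be the covariance matrix of $p_1$. Let $h=\Sigma_1^{1/2}R\,\Sigma_1^{-1/2}$, where $R$ rotates the first two coordinates by a small angle $\vartheta$. For $\sigma\in\mathcal G$, the integral in (1) is $\gtrsim$ the minimum of 1 and the coefficient norm of the affine map $\sigma\circ h-\mathrm{id}$. Hence $\operatorname{err}(h)\gtrsim\vartheta$. With $Q_c=p_c$, (2) gives $\Delta_T=O(\vartheta^2)$. So $\omega_C(\varepsilon)\gtrsim\varepsilon$.

Now allow $2C-1$ states. The law $h_\#p_1$ is diagonal, and we take it as $Q_1$. For $c\ne1$, write $h_\#p_c=\mathcal N(\bar y,D+ww^\top)$ with $D$ diagonal and $|w|^2=O(\vartheta)$. Take
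$$Q_c=\tfrac12\mathcal N(\bar y+w,D)+\tfrac12\mathcal N(\bar y-w,D).$$
With $r^2=w^\top D^{-1}w$ and $Z\sim\mathcal N(0,1+r^2)$,
$$\mathrm{KL}(h_\#p_c\|Q_c)=r^2-\tfrac12\log(1+r^2)-E\log\cosh(rZ)=O(r^8),$$
because $\log\cosh z=z^2/2-z^4/12+z^6/45+O(z^8)$. Thus $\Delta_T=O(\vartheta^4)$ and $\omega_{2C-1}(\varepsilon)\gtrsim\sqrt\varepsilon$.

**Upper bounds.** Let $K\le2C-1$, and take a sequence of fits with $\Delta_T\le\varepsilon^2$ and $\operatorname{err}(h)/\varepsilon\to\infty$. Then $\varepsilon\to0$. We omit the sequence index and pass to subsequences freely. It suffices to prove that $K=2C-1$ and that $\varepsilon=o(\operatorname{err}(h)^2)$ is impossible.

In the proof of Theorem 2 there is now exactly one full cluster. Call its states *near* and the others *far*, and split $Q=G+F$ accordingly. After composing the fits with elements of $\mathcal G$, we have the following situation:

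- The near Gaussians converge and $G\to p$. Each $p_c$ is therefore the limit of a near Gaussian.
- There are at most $C-1$ far Gaussians. They leave every compact parameter set, and their total weight $b_{\rm far}=\sum_{k\text{ far}}b_k$ tends to 0.
- The identity minimizes $\|\sigma_\#G-p\|$ over a fixed neighbourhood of the identity in $\mathcal G$.

For the last point, minimize over a small compact neighbourhood and note that the minimizers tend to the identity.

Put $\eta=\|G-p\|+b_{\rm far}$. Lemma 2 gives $\operatorname{err}(h)\lesssim\eta+\varepsilon$. Thus $\varepsilon=o(\eta)$ and $\operatorname{err}(h)\lesssim\eta$.

*Step 1: linearization.* Group the terms of $G_c-p_c$ by their limiting exponent, and apply Lemma 4 to each group. By linear independence and finite dimensionality, all the resulting Taylor polynomials are $O(\eta)$. So $(G-p)/\eta$ converges, in $L^1$ and locally uniformly, to a vector $\dot p$ of exponential polynomials.

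Suppose $\theta\notin\{\lambda_1,\dots,\lambda_C\}$. The group of $\theta$ in $\langle\pi,G\rangle$ has the nonnegative weights $b_k$, so these weights are $O(\eta)$. Since $|B_k|\lesssim b_k$, the coefficient of $e^{\langle\theta,\mathbf T\rangle}$ in each $\dot p_c$ is a constant.

By (6), $(Q-p)/\eta\to\dot p$ locally in measure. By (5), $I_{\varphi_0}(Q)=o(\eta)$. Fatou's lemma now shows that $\dot p(y)$ is tangent to $\mathcal M$ at $p(y)$, that is,
$$\dot p_c/p_c=a+\langle v,\nabla\log p_c\rangle. \tag{10}$$
Differentiating $\ell$ and $S$ shows that $a$ and the $v_i$ are fixed linear combinations of the $\dot p_c/p_c$. They are therefore exponential polynomials.

*Step 2: $v$ is a polynomial.* For $\theta\ne0$, let $a_\theta$ and $v_\theta$ be the coefficients of $e^{\langle\theta,\mathbf T\rangle}$ in $a$ and $v$. By (iv), no three $\lambda_c$ are collinear. So $\lambda_c+\theta\in\{\lambda_1,\dots,\lambda_C\}$ for at most $C/2$ states $c$. At least $N+1$ states remain, and for these $a_\theta+\langle v_\theta,\nabla\log p_c\rangle$ is constant by Step 1.

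Suppose $v_\theta\ne0$ has degree $d$. Writing $[j]$ for the homogeneous part of degree $j$, we get
$$a_\theta^{[d+1]}-\sum_i\tau_{ci}\,y_i\,v_{\theta,i}^{[d]}=0$$
for $N+1$ states. This contradicts (iv), so $v$ is a polynomial.

If all near exponents tend to $\lambda$'s, the constants above are zero. In that case $a_\theta=0$ too, and $a$ is a polynomial.

*Step 3: the far states do not contribute.* We show that $\Gamma=\operatorname{div}v-a$ vanishes. Let $\varphi=\varphi_\psi$. The quotient $[\varphi(p+\eta\dot p+F)-\varphi(p+F)]/\eta$ is $O(|\dot p|)$, and it tends locally in measure to $a\psi+\langle v,\nabla\psi\rangle$. By (5) and integration by parts,
$$\frac1\eta\int[\varphi(p+F)-\varphi(p)]\,dy\to\int\Gamma\psi. \tag{11}$$

Fix a far state $k$ with $\lim b_k/\eta>0$. Let $\alpha(z)=Dz+\bar y$, with $D$ positive and diagonal, send the standard Gaussian to $q_k$. For some $i$, either $D_{ii}\to0$ and $\bar y_i$ converges, or $D_{ii}+|\bar y_i|\to\infty$. So there is a hyperplane $H_k$ such that, for almost every $z$, the sequence $\alpha(z)$ has no accumulation point outside $H_k$.

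Consider the rescaled terms
$$\tilde q_l=\eta^{-1}\det D\cdot b_l\,q_l\circ\alpha\quad(l\text{ far},\ b_l>0),\qquad \tilde p_c=\eta^{-1}\det D\cdot p_c\circ\alpha.$$
Their logarithms are quadratic polynomials without cross terms. We may assume that each polynomial either converges, or diverges and has a nonzero limit after division by its norm. Let $\Omega$ be the open set where all limits of the second kind are negative. At almost every point outside $\Omega$, some term tends to infinity.

On $\Omega$, the function $\eta^{-1}\det D\cdot(p+F)\circ\alpha$ tends to a vector $R$ of exponential polynomials. This vector is formed from the convergent terms and satisfies $\langle\pi,R\rangle>0$. By (6), the same limit holds locally in measure with $Q$ in place of $p+F$. Fatou's lemma for $\varphi_0$ gives $R(\Omega)\subset\overline{\mathcal M}$. By Lemma 3, either $R(\Omega)$ misses the open orthant, or $\Omega\ne\emptyset$ and $R=w\cdot p\circ\sigma$ with $\sigma$ affine.

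We claim that in the second case $\sigma$ is singular. Otherwise $R$ has the $C$ exponents $\theta+\theta_c$ of Lemma 3. By (iv), for each $i$ their coefficients of $z_i^2$ are distinct. There are fewer than $C$ far states, so one of these exponents comes from a convergent $\log\tilde p_c$. This forces $D$ and $D\bar y$ to converge. Since $k$ is far, some $D_{ii}$ tends to 0. Every exponent coming from a $\tilde p_c$ then has coefficient zero at $z_i^2$. So exactly one of the $C$ exponents arises in this way.

It follows that there are $C-1$ far states, all with convergent $\log\tilde q_l$, and exactly $C$ near states. By Step 2, $\Gamma$ is a polynomial. Only the constant terms of the $\log\tilde p_c$ can diverge, so $\Omega=\mathbb R^N$. The $\tilde q_l$ have bounded integrals, so their limits are nondegenerate Gaussian functions. For $\psi$ supported away from $H_k$, dominated convergence in (11) gives
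$$\int w\cdot\psi\circ\sigma=\int\Gamma\psi.$$
Thus $w$ is a polynomial and $\theta=0$. But no $\theta_c$ has coefficient zero at $z_i^2$. This contradiction proves the claim.

Now choose a closed ball that avoids all the $H_k$ and the ranges of all these singular maps. Let $\psi$ be supported in this ball. The integrand in (11), including the factor $1/\eta$, is $O(\max_{k\text{ far}}b_kq_k/\eta)$. It vanishes unless $p$ or $p+F$ lies in the support of $\varphi$.

Split the integral according to the maximizing $k$. If $b_k/\eta\to0$, that part tends to zero. Otherwise substitute $y=\alpha(z)$, after which a fixed Gaussian dominates the integrand. For almost every $z$, the direction of $p(\alpha(z))$ eventually stays a positive distance from $\operatorname{supp}\varphi$, and one of three cases occurs:

- Some $\tilde q_l(z)\to\infty$. Then $k$ is eventually not the maximizer.
- All $\tilde q_l(z)$ are bounded and some $\tilde p_c(z)\to\infty$. Then the directions of $p+F$ and $p$ at $\alpha(z)$ differ by $o(1)$.
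- $z\in\Omega$. Then the direction of $p+F$ tends to that of $R(z)$, which lies outside $\operatorname{supp}\varphi$.

In each case the integrand is eventually zero. Hence $\Gamma$ vanishes on the ball, and by analyticity everywhere.

*Step 4: counting states.* We now have $\dot p_c=\operatorname{div}(p_cv)=P_c\,p_c$, where
$$P_c=\operatorname{div}v-\sum_i\tau_{ci}(y_i-\mu_{ci})v_i.$$
So $\int\dot p=0$. Since $\int\langle\pi,G-p\rangle=-b_{\rm far}$, we get $b_{\rm far}=o(\eta)$ and $\|G-p\|\sim\eta$.

Suppose each $v_i$ were an affine function of $y_i$ alone. Then $\sigma=\mathrm{id}+\eta v$ would lie in $\mathcal G$ and satisfy $\|\sigma_\#G-p\|=o(\eta)$, contrary to the normalization. So $v$ either has degree at least 2 or has an off-diagonal linear term. Take a monomial of top degree in some $v_i$, off-diagonal if the degree is 1, and multiply it by $y_i$.

The resulting monomial $\mathfrak m$ has degree at least 2 and is not the square of a variable. Its coefficient in $P_c$ is a nontrivial linear form in those $\tau_{cj}$ for which $y_j$ divides $\mathfrak m$, and the form does not depend on $c$. By (iv),
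$$\#\{c:\mathfrak m\text{ is absent from }P_c\}<\#\{\text{variables in }\mathfrak m\}. \tag{12}$$

Let $n_c\ge1$ be the number of near Gaussians that tend to $p_c$, and let $E_c$ be their contribution to $G_c/p_c$. By Lemma 4, $\eta^{-1}\log E_c\to P_c$ coefficientwise. If $n_c=1$, then $\log E_c$ is a quadratic without cross terms, so $\mathfrak m$ is absent from $P_c$.

If $n_c=2$, write $E_c=e^{U_0}(1-r+re^U)$. Here $r$ is bounded, $U_0$ is a quadratic without cross terms, and $U=\sum_iU_i$ with $U_i=l_iy_i+u_iy_i^2\to0$. Put $\kappa=r(1-r)$ and $t=1-2r$. Then
$$\log E_c=U_0+rU+\kappa\Big(\frac{U^2}2+\frac{tU^3}6+\frac{(3t^2-1)U^4}{48}+\cdots\Big). \tag{13}$$
The series converges uniformly for bounded $r$ and small $U$.

For $i\ne j$, the four monomials of $U_iU_j$ have the same coefficients in (13) as in $\kappa U_iU_j$, up to $o(|\kappa||U_i||U_j|)$. Hence $|\kappa||U_i||U_j|=O(\eta)$. A monomial containing three different variables $y_i,y_j,y_k$ has coefficient $O(|\kappa||U_i||U_j||U_k|)=o(\eta)$. So it is absent from $P_c$.

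Since $\sum_cn_c\le2C-1$, at least $(C+1)/2>N$ states have $n_c\le2$. By (12), $\mathfrak m$ contains at most two variables. By (12) again, at most one state has $n_c=1$. Therefore $K\ge\sum_cn_c\ge2C-1$. This proves the upper bound for $K\le2C-2$.

*Step 5: the case $K=2C-1$.* One state $c_0$ now has $n_{c_0}=1$, all others have $n_c=2$, and there are no further fitted states. In particular $Q=G$. We assume $\varepsilon=o(\eta^2)$ and derive a contradiction.

For $c\ne c_0$, use the quantities in (13) to define
$$\rho_c=\max_i\max\{|l_i|,|u_i|^{1/2}\},\qquad \xi=\max_{c\ne c_0}|\kappa_c|\rho_c^4.$$
The monomial $\mathfrak m$ occurs in some $P_c$, so $\eta\lesssim\max_c|\kappa_c|\rho_c^2\lesssim\sqrt\xi$. Thus $\varepsilon=o(\xi)$.

Let $\Pi_c$ be the Taylor polynomial of degree 4 of $\log(p_cE_c)$. By (13), the remainder is $o(\xi)$ on compact sets, and
$$\Pi_c-\log p_c=O(\sqrt\xi),\qquad\Pi_c^{[3]}=o(\sqrt\xi),\qquad\Pi_c^{[4]}=O(\xi). \tag{14}$$

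We first remove the contributions to $G_c$ from states that tend to some other $p_d$. Lemma 4 gives $G_c/p_c-E_c=X_c+o(\xi_1)$ on compact sets. Here $X_c$ is an exponential polynomial of bounded degree with exponents among the $\lambda_d-\lambda_c$, $d\ne c$, and $\xi_1\to0$ is the largest coefficient norm of the $X_c$. Hence
$$\log G_c=\Pi_c+X_c+o(\xi+\xi_1).$$
Define the polynomials $\sigma=S(e^\Pi)$ and $\bar\ell=\ell(e^\Pi)$. Up to the same error, $S(G)=\sigma+v'$ and $\ell(G)=\bar\ell+a'$, where $v'$ and $a'$ are fixed linear combinations of the $X_c$.

The smooth functions $\log z_c-\ell(z)-\log p_c(S(z))$ vanish on $\mathcal M$, and $I_{\varphi_0}(G)=o(\xi)$. So, in $L^1$ of the unit ball,
$$\big(\Pi_c-\bar\ell-\log p_c\circ\sigma\big)+\big(X_c-a'-\langle v',\nabla\log p_c\rangle\big)=o(\xi+\xi_1).$$
The first bracket is a polynomial, and the second has only nonzero exponents. Both lie in fixed finite-dimensional spaces, so each is $o(\xi+\xi_1)$.

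If $\xi=O(\xi_1)$, a limit of $X/\xi_1$ is a nonzero vector of the form (10), with exponents $\lambda_d-\lambda_c\ne0$ in its $c$th entry. The argument of Step 2 excludes this. Hence $\xi_1=o(\xi)$, and coefficientwise
$$\Pi_c=\bar\ell+\log p_c\circ\sigma+o(\xi). \tag{15}$$

By (14), $\sigma-\mathrm{id}=O(\sqrt\xi)$, $\sigma^{[3]}=o(\sqrt\xi)$ and $\sigma^{[4]}=O(\xi)$. By (15), $\sigma_i^2=\tilde S_i(e^\Pi)+o(\xi)$. Comparing degrees 3, 4 and 5 in turn gives
$$\sigma^{[2]}=o(\sqrt\xi),\qquad\sigma^{[3]}=O(\xi),\qquad\sigma^{[4]}=o(\xi). \tag{16}$$
Therefore $\log\det D\sigma=\Lambda+o(\xi)$ on compact sets, for a polynomial $\Lambda$ of degree at most 2.

We next show that $\bar\ell=\Lambda+o(\xi)$. Let $\psi$ be supported in the unit ball. For $|y|\ge2$, the value $\varphi_\psi(G(y))$ is zero unless $|G-p|\gtrsim|p|$. By Lemma 4, $|G-p|\lesssim\eta\,e^{\beta|y|^2}|p|$ for every $\beta>0$. So this region contributes
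$$O\Big(\int|G-p|^3/|p|^2\Big)=O(\eta^3)=o(\xi)$$
to $I_{\varphi_\psi}(G)$. On $|y|<2$, the map $\sigma$ is a diffeomorphism close to the identity. By (5) and a change of variables,
$$\int_{|y|<2}(e^{\bar\ell}-e^{\Lambda})\,\psi(\sigma(y))\,dy=o(\xi).$$
If $\bar\ell-\Lambda$ were not $o(\xi)$, we could divide by its norm and obtain in the limit a nonzero polynomial orthogonal to every $\psi$. So $\bar\ell=\Lambda+o(\xi)$.

Equations (15) and (16) now give
$$\Pi_c^{[3]}=-\sum_i\tau_{ci}\,y_i\sigma_i^{[2]}+O(\xi),\qquad\Pi_c^{[4]}=-\sum_i\tau_{ci}\,y_i\sigma_i^{[3]}+o(\xi).$$
In each sum, the coefficient of the pure power of $y_i$ is $\tau_{ci}$ times a number independent of $c$. Both left sides vanish for $c=c_0$. Hence, for every $c$, the coefficient of $y_i^3$ in $\Pi_c$ is $O(\xi)$ and that of $y_i^4$ is $o(\xi)$.

Choose $c$ attaining $\xi$ and $i$ attaining $\rho_c$. Let $(l,u)\ne0$ be the limit of $(l_i/\rho_c,\,u_i/\rho_c^2)$, and let $t$ also converge. Divide the two coefficients by $\kappa_c\rho_c^3$ and $\kappa_c\rho_c^4$ respectively. By (13),
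$$lu+\frac{tl^3}6=0,\qquad\frac{u^2}2+\frac{tl^2u}2+\frac{(3t^2-1)l^4}{48}=0.$$
This is the fourth-order obstruction known for one surplus Gaussian component (Ho and Nguyen, 2016). If $l=0$, then $u=0$, which is excluded. Otherwise $u=-tl^2/6$, and the second expression equals $-(t^2+3)l^4/144\ne0$. This contradiction proves $\omega_{2C-1}(\varepsilon)\lesssim\sqrt\varepsilon$. ∎
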